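# Unattainable information bounds for linear parameters in missing data models

Claude

*Autonomous unpublished manuscript*

In missing data and biased sampling models the efficient influence function of a linear parameter satisfies an exact identity, from which efficiency seems almost to follow. We show that it need not follow for any estimator. Suppose an angle is observed with an error $\pm\theta$. The efficient influence function of a trigonometric moment is uniformly bounded when $\theta/\pi$ is irrational, and on a dense convex set of distributions it is Hölder continuous and exactly unbiased. Yet no estimator comes within a constant factor of the information bound throughout this set, even pointwise. By contrast, in dominated models with a bounded parameter, weights bounded away from zero and infinity, and an everywhere finite bound, the identity yields an estimator which is efficient wherever the bound is upper semicontinuous. A second example shows that the semicontinuity cannot be dropped.

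*Keywords:* Asymptotic efficiency; coarsening at random; convex model; efficient influence curve; van Trees inequality

## 1. Introduction

Let $Y_1,\dots,Y_n$ be i.i.d. observations with distribution

$$P_F=\frac{FK}{\alpha(F)},\qquad FK=\int K(x,\cdot)\,\mathrm dF(x),\qquad \alpha(F)=\int w\,\mathrm dF. \tag{1}$$

Here $F$ is the unknown distribution of a variable $X$, $K$ is a known kernel between standard Borel spaces, and $w(x)$ is the total mass of $K(x,\cdot)$. Missing data models have $w\equiv1$, and other weights describe biased sampling. We want to estimate $\Psi(F)=\int\psi\,\mathrm dF$. We write $Pf=\int f\,\mathrm dP$, and denote the efficient influence function by $\ell^*(F)$ and the information bound by $\sigma^2(F)=P_F\ell^*(F)^2$.

Van der Laan (1995) showed that if $F$ has a bounded density with respect to $F_1$, written $F\ll_bF_1$, then

$$\Psi(F_1)-\Psi(F)=-\frac{\alpha(F)}{\alpha(F_1)}\,P_F\ell^*(F_1). \tag{2}$$

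Suppose that (2) extends to the nonparametric maximum likelihood estimator (NPMLE) $F_1=F_n$ and that $F_n$ solves the efficient score equation. He concludes that $\Psi(F_n)$ is efficient under a Donsker condition and an $L^2$ consistency condition on $\ell^*(F_n)$. It is natural to hope that these conditions reflect only the choice of estimator. Sample splitting avoids Donsker conditions, and for $w\equiv1$ the identity supplies the unbiasedness that sample splitting requires (Bickel 1982; Klaassen 1987; see also Ying 2024). One might therefore expect an efficient estimator to exist whenever $\ell^*$ is bounded, continuous in $F$, and satisfies (2) for all pairs.

In this paper we show that this is false. We measure an estimator sequence $\hat\Psi=(\Psi_n)$ at a fixed $F$ by

$$R(\hat\Psi,F)=\sup_{B>0}\limsup_{n\to\infty}\mathrm E_F\min\{n(\Psi_n-\Psi(F))^2,B\}. \tag{3}$$

If $\sqrt n(\Psi_n-\Psi(F))$ has a limit law, then $R$ is its second moment. No regularity or uniformity in $F$ is required of the estimator.

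Our main result, Theorem 2, concerns an angle $X$ observed as $Y=X\pm\theta$, and the parameter $\Psi(F)=\mathrm E_Fg(Y)=\mathrm E_F\psi(X)$ for a continuous $g$. All three properties of $\ell^*$ hold on a dense convex set $\mathcal Q$ of distributions. Nevertheless, if $\theta/\pi$ is irrational, then for every estimator and every $\eta>0$ there is a weakly dense set of $F\in\mathcal Q$ with

$$\sigma^2(F)\le\operatorname{var}_F\psi(X)+\eta,\qquad R(\hat\Psi,F)\ge\operatorname{var}_Fg(Y)-\eta. \tag{4}$$

Thus, up to $\eta$, the bound promises the precision of error-free data, while the estimator does no better than the sample mean of the $g(Y_i)$. For nonconstant $g$ the ratio of the two variances is unbounded. If $\theta/\pi$ is rational, the bound is attained throughout $\mathcal Q$.

The distributions we construct for (4) are singular and continuous. Theorem 1 explains why an undominated family is needed. For dominated models, under boundedness conditions, it derives from (2) an estimator which attains the upper semicontinuous envelope of $\sigma^2$. Theorem 3 gives a countable model in which no estimator can improve on this envelope, although it is far above $\sigma^2$.

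The closest earlier work is Ritov and Bickel (1990). They found unattainable bounds for $\int p^2$ and for the partial linear model, where the expansion of the parameter has a second-order remainder and even the root-$n$ rate fails. Robins and Ritov (1997) obtained related results for missing data. When the missingness probabilities are known, their obstruction to efficiency concerns uniformity in $F$. For linear parameters in convex models, Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) show that two-point bounds give the global minimax risk up to constants. We know of no earlier example of pointwise unattainability with a uniformly bounded influence function and no remainder.

Van der Laan allows $K$ to depend on an unknown $G$. In our counterexamples the data are coarsened at random, so the likelihood factorizes, and taking $G$ as known only strengthens the lower bounds. We first recall the efficiency theory we need and treat dominated models. We then derive a general lower bound and apply it to the two examples.

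## 2. Dominated biased sampling models

We write $\|\cdot\|$ for the total variation ($L^1$) norm and $\|\cdot\|_P$ for the norm of $L^2(P)$. Let $h$ be bounded with $Fh=0$. The inner product of the score of the line $(1+\epsilon h)F$ with a mean-zero $\ell\in L^2(P_F)$ is $F(hK\ell)/\alpha(F)$. Hence $\ell\in L^2(P_F)$ is a *gradient* of $\Psi$ at $F$ if and only if

$$K\ell=\alpha(F)\{\psi-\Psi(F)\}\quad F\text{-almost everywhere} \tag{5}$$

(van der Vaart 1991; Bickel *et al.* 1993). The gradient of smallest norm is $\ell^*(F)$, and every gradient satisfies

$$\|\ell-\ell^*(F)\|_{P_F}^2=\|\ell\|_{P_F}^2-\sigma^2(F). \tag{6}$$

If there is no gradient, $\sigma(F)=\infty$. Writing (5) at $F_1$ and integrating against $F$ gives (2). An estimator is *efficient* at $F$ if $\Psi_n-\Psi(F)=n^{-1}\sum_i\ell^*(F)(Y_i)+o_P(n^{-1/2})$. In that case $R(\hat\Psi,F)=\sigma^2(F)$.

Call a set $\mathcal F$ of distributions *hereditary* if $F_1\ll_bF\in\mathcal F$ implies $F_1\in\mathcal F$. Define

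$$\bar\sigma(F)=\lim_{\epsilon\downarrow0}\sup\{\sigma(F_1):F_1\in\mathcal F,\ \|P_{F_1}-P_F\|\le\epsilon\}.$$

**Theorem 1.** *Let $\psi$ be bounded and let $w$ be bounded away from zero and infinity. Let $\mathcal F$ be hereditary and closed under countable mixtures. Suppose that $\{P_F:F\in\mathcal F\}$ is dominated by a $\sigma$-finite measure and that $\sigma(F)<\infty$ for every $F\in\mathcal F$. Then $\bar\sigma$ is bounded, and there is an estimator with $R(\hat\Psi,F)\le\bar\sigma^2(F)$ for every $F\in\mathcal F$. It is efficient wherever $\bar\sigma(F)=\sigma(F)$.*

The estimator chooses among unbiased estimating functions by their estimated variance, an idea used by Rubin and van der Laan (2008). These functions may be unbounded, so we attach to each a bounded function whose mean dominates its second moment.

**Lemma 1.** *Let $\mathcal F$ be hereditary, not necessarily dominated. Suppose that a function $D$ satisfies $P_FD=1/\alpha(F)$ and $P_FD^2\le d^2$ on $\mathcal F$. Let $(T_k,\phi_k,c_k)$, $k\ge1$, be triples with $\phi_k$ bounded, $c_k\in\mathbb R$, and*

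$$P_FT_k=\frac{\Psi(F)-c_k}{\alpha(F)},\qquad P_FT_k^2\le P_F\phi_k\qquad\text{for all }F\in\mathcal F. \tag{7}$$

*Put $s_k(F)=(P_F\phi_k)^{1/2}+d|\Psi(F)-c_k|$ and $s(F)=\alpha(F)\inf_ks_k(F)$. Then some estimator has $R(\hat\Psi,F)\le s^2(F)$ on $\mathcal F$ and is efficient wherever $s(F)\le\sigma(F)$.*

*Proof.* Let $P'$ be the empirical distribution of the first $m=\lfloor\sqrt n\rfloor$ observations and $P''$ that of the others. Ratios with zero denominator are set to zero. The estimator $\tilde\Psi=c_1+P'T_1/P'D$ is consistent. Let $k_n\to\infty$ so slowly that $\sum_{k\le k_n}\sup\phi_k^2=o(m)$. By Chebyshev's inequality,

$$\hat s_k=\max(P'\phi_k,0)^{1/2}+d|\tilde\Psi-c_k|$$

satisfies $\max_{k\le k_n}|\hat s_k-s_k(F)|=o_P(1)$. Let $\hat k\le k_n$ minimize $\hat s_k$, and put $\Psi_n=c_{\hat k}+P''T_{\hat k}/P''D$. Then

$$\Psi_n-\Psi(F)=\frac{P''\ell_n}{\alpha(F)P''D},\qquad \ell_n=\alpha(F)\{T_{\hat k}-(\Psi(F)-c_{\hat k})D\},$$

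whenever $P''D\ne0$. The denominator tends to 1, and $\|\ell_n\|_{P_F}\le s(F)+o_P(1)$.

For every $F_1\ll_bF$, (7) gives $F_1K\ell_n=\alpha(F)\{\Psi(F_1)-\Psi(F)\}$. So $\ell_n$ satisfies (5), and in particular has mean zero. Conditioning on the first $m$ observations now gives $R\le s^2(F)$. If $s(F)\le\sigma(F)$, then $\|\ell_n-\ell^*(F)\|_{P_F}=o_P(1)$ by (6), and the same conditioning gives efficiency. $\square$

*Proof of Theorem 1.* We may assume that $\Psi$ is not constant on $\mathcal F$. The set $\mathcal V$ of measures $\nu=F/\alpha(F)$, $F\in\mathcal F$, is closed under countable mixtures, and $P_\nu=\nu K$ is linear in $\nu$. For $f$ in the span of $1$ and $\psi$, let

$$J_f(\nu)=\min\{P_\nu T^2:\ T\in L^2(P_\nu),\ KT=f\ \ \nu\text{-a.e.}\},$$

with $J_f(\nu)=\infty$ if there is no such $T$. The minimum is otherwise attained, because $\nu|KT|\le P_\nu|T|$ makes the constraint closed. We use three immediate facts: $\sigma^2(F)=\alpha^2(F)J_{\psi-\Psi(F)}(\nu)$; the map $f\mapsto J_f(\nu)^{1/2}$ is an extended seminorm; and $\nu\ge a\nu'$ with $a>0$ implies $J_f(\nu)\ge aJ_f(\nu')$.

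*Step 1: boundedness.* Let $c$ be interior to the interval $\Psi(\mathcal F)$. Every $\nu'\in\mathcal V$ has positive weight in a mixture $\nu\in\mathcal V$ with $\nu(\psi-c)=0$. By assumption $J_{\psi-c}(\nu)<\infty$, so $J_{\psi-c}(\nu')<\infty$. Using two values of $c$, we see that every $J_f$ is finite on $\mathcal V$. It is also bounded, since $J_f(\nu_k)\ge4^k$ would give $J_f(\sum_k2^{-k}\nu_k)=\infty$. Hence $\bar\sigma$ is bounded.

If $T$ is the minimizer at $(\nu+\nu')/2$, the Cauchy–Schwarz inequality gives

$$|\nu f-\nu'f|^2=|(P_\nu-P_{\nu'})T|^2\le2\sup J_f\cdot\|P_\nu-P_{\nu'}\|.$$

So $\alpha(F)$ and $\Psi(F)$ are continuous functions of $P_F$. By the seminorm property, for $\nu_0=F_0/\alpha(F_0)$,

$$\limsup_{P_\nu\to P_{\nu_0}}J_{\psi-\Psi(F_0)}(\nu)\le\bar\sigma^2(F_0)/\alpha^2(F_0), \tag{8}$$

where the upper limit is over shrinking balls, as in the definition of $\bar\sigma$.

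*Step 2: one estimating function for the whole model.* Fix $f$, $\nu_0$ and numbers $a>a'>\limsup_{P_\nu\to P_{\nu_0}}J_f(\nu)$. We claim that there are a function $T$ and a bounded function $\phi$ with

$$P_{\nu_0}\phi=a,\qquad P_\nu T=\nu f,\qquad P_\nu T^2\le P_\nu\phi\qquad\text{for all }\nu\in\mathcal V. \tag{9}$$

The argument is a minimax one, in the spirit of Juditsky and Nemirovski (2009). As $J_f$ is bounded, there is an $M$ with $J_f(\nu)\le a'+M\|P_\nu-P_{\nu_0}\|$ on $\mathcal V$. A dominated family has a countable subfamily with the same null sets (Halmos and Savage 1949), so some $P_{\nu_*}$ with $\nu_*\in\mathcal V$ dominates every $P_\nu$. Put

$$u_\nu(T,\chi)=P_\nu T^2-(P_\nu-P_{\nu_0})\chi,$$

$$\mathcal C_\nu=\{(T,\chi)\in L^2(P_{\nu_*})^2:\ |\chi|\le M,\ u_\nu(T,\chi)\le a,\ P_\nu T=\nu f\}.$$

Each $\mathcal C_\nu$ is convex. To see that it is closed, pass to an almost everywhere convergent subsequence, and use Fatou's lemma and the uniform integrability implied by $P_\nu T^2\le a+2M$. The set $\mathcal C_{\nu_*}$ is bounded, hence weakly compact. So all the $\mathcal C_\nu$ have a common point if every finite collection $\mathcal C_{\nu_1},\dots,\mathcal C_{\nu_m}$ with $\nu_1=\nu_*$ has one.

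Suppose such a collection has none. Consider the convex set of pairs with $|\chi|\le M$, $T\in L^2(P_{\nu_i})$ and $P_{\nu_i}T=\nu_if$ for all $i$. If finitely many real convex functions on a convex set are nowhere all below $a$, then some convex combination of them is everywhere at least $a$ (Fan *et al.* 1957). Since $u_{\nu_i}\ge-2M$, we can perturb the weights to strictly positive $\lambda_i$ with $\sum\lambda_iu_{\nu_i}>a'$ everywhere on this set.

Now let $\nu=\sum\lambda_i\nu_i$ and let $T$ attain $J_f(\nu)$. Let $\chi$ be $M$ times the sign of the density of $P_\nu-P_{\nu_0}$. As in (2), $T$ is unbiased under every $\nu_i$, so the pair belongs to the set. But

$$\sum\lambda_iu_{\nu_i}(T,\chi)=J_f(\nu)-M\|P_\nu-P_{\nu_0}\|\le a',$$

a contradiction. A common point $(T,\chi)$ of all the $\mathcal C_\nu$ gives (9), with $\phi=\chi-P_{\nu_0}\chi+a$.

*Step 3: a countable family.* Taking $f=1$ in (9) gives the function $D$ of Lemma 1. Taking $f=\psi-\Psi(F_0)$ gives triples satisfying (7) with $c=\Psi(F_0)$. By (8), the infimum over all these triples of $(P_F\phi)^{1/2}+d|\Psi(F)-c|$ is at most $\bar\sigma(F)/\alpha(F)$ for every $F$.

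These are continuous functions on the separable metric space $\{P_F:F\in\mathcal F\}$. Apply the Lindelöf property to their strict sublevel sets at each rational level. This yields a countable subfamily with the same infimum, and Lemma 1 completes the proof. $\square$

## 3. Unattainable bounds

Following Ritov and Bickel (1990), we construct a single prior which hides a new perturbation at each of a sequence of sample sizes $n_k\to\infty$. Fix positive integers $A_1,A_2,\dots$ among which every positive integer occurs infinitely often. Let $F$ be a random distribution, determined by independent random elements $\omega=(\omega_1,\omega_2,\dots)$. Suppose that $\omega_k$ has a coordinate $H_k$ with density $A_k^{-1}\cos^2\{\pi h/(2A_k)\}$ on $[-A_k,A_k]$. This density has Fisher information $\pi^2/A_k^2$.

**Lemma 2.** *For each $k$, let a sample of size $n_k$ be drawn from $P_F$ given $\omega$. Suppose there are a $\sigma$-field $\mathcal G_k$, variables $Z=(Z_1,\dots,Z_{n_k})$, and $\mathcal G_k$-measurable $a_k,b_k,I_k$, with the following properties.*

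*(a) $\mathcal G_k$ contains $\sigma(\omega_1,\dots,\omega_{k-1})$ and is independent of $H_k$. With probability tending to 1, the sample equals a $\sigma(\mathcal G_k,Z)$-measurable vector.*

*(b) Given $\mathcal G_k$ and $H_k=h$, the $Z_i$ are i.i.d. with a positive density $f_{k,h}=f_k+hn_k^{-1/2}\dot f_k$, and $\int\dot f_k^2/f_{k,h}\le I_k$ for all $|h|\le A_k$.*

*(c) $\sqrt{n_k}\{\Psi(F)-a_k\}-b_kH_k\to0$ in probability.*

*(d) The $b_k$ are uniformly bounded, and $(b_k,I_k)\to(b,I)$ in probability, where $b$ and $I\in(0,\infty)$ are functions of $\omega$.*

*Then every estimator satisfies $R(\hat\Psi,F)\ge b^2/I$ almost surely.*

*Proof.* Fix $A$ and consider only those $k$ with $A_k=A$. Choose a constant $B>0$ with $B\ge4A^2b_k^2$ for all $k$, and put

$$r_k(\omega)=\mathrm E_F\min\{n_k(\Psi_{n_k}-\Psi(F))^2,B\}.$$

Let $\tilde\Psi$ be the estimator evaluated at the vector in (a). Let $\hat H$ be the point of $[-A,A]$ nearest to $\sqrt{n_k}(\tilde\Psi-a_k)/b_k$, with $\hat H=0$ if $b_k=0$. Then

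$$\min\{(\sqrt{n_k}(\tilde\Psi-a_k)-b_kH_k)^2,B\}\ge b_k^2(\hat H-H_k)^2.$$

By (a) and (c), the left side differs from the loss in $r_k$ by a bounded variable tending to zero in probability.

The van Trees inequality (Gill and Levit 1995) states that the Bayes mean squared error is at least the reciprocal of the sum of the mean information in the data and the information of the prior. Applied given $\mathcal G_k$, it yields

$$\mathrm E\{(\hat H-H_k)^2\mid\mathcal G_k\}\ge(I_k+\pi^2/A^2)^{-1}.$$

An event $C$ depending on finitely many $\omega_j$ lies in $\mathcal G_k$ for large $k$. Since $r_k\le B$, Fatou's lemma and (d) give

$$\mathrm E(1_C\limsup r_k)\ge\limsup\mathrm E(1_Cr_k)\ge\mathrm E\Big(1_C\frac{b^2}{I+\pi^2/A^2}\Big).$$

By the monotone class theorem, the inequality between the outer terms extends to all $C\in\sigma(\omega)$. Hence $R\ge\limsup r_k\ge b^2/(I+\pi^2/A^2)$ almost surely. Let $A\to\infty$. $\square$

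### Example 1 (*Two-point measurement error on the circle*)

Let $X$ take values in $\mathbb R/2\pi\mathbb Z$, and write $|x|$ for the distance to 0. We observe $Y=X+\theta$ or $Y=X-\theta$, according to an unobserved fair coin. Thus $Y$ reports the set $\{Y-\theta,Y+\theta\}$, which is reported with the same probability whichever of its elements is $X$.

Let $g$ be continuous and $\gamma=\sup|g|$. Put

$$\psi(x)=\tfrac12\{g(x+\theta)+g(x-\theta)\},\qquad\Delta(x)=\tfrac12\{g(x+\theta)-g(x-\theta)\}.$$

Then $\Psi(F)=P_Fg$ and $\operatorname{var}_Fg(Y)=\operatorname{var}_F\psi(X)+F\Delta^2$. If $\theta/\pi$ is irrational, every trigonometric polynomial $\psi$ arises in this way, because $K$ multiplies $e^{ijx}$ by $\cos j\theta\neq0$.

By an *orbit* we mean a set $x+2\theta\mathbb Z$. Let $\mathcal Q$ be the set of distributions whose null sets are preserved by rotation through $\pm2\theta$. This set is convex. It is dense in total variation, as one sees by mixing any $F$ with small multiples of all its rotations through multiples of $2\theta$.

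**Theorem 2.** *(i) For every $F$ we have $|\ell^*(F)|\le3\gamma$. For $F_1\in\mathcal Q$, a version of $\ell^*(F_1)$ with this bound satisfies (2) for all distributions $F$. With these versions,*

$$\|\ell^*(F_1)-\ell^*(F)\|_{P_F}\le4\gamma\|P_{F_1}-P_F\|^{1/2},\qquad F,F_1\in\mathcal Q.$$

*Moreover, $\bar\sigma=\sigma$ on $\mathcal Q$ when $\mathcal F$ consists of all distributions.*

*(ii) If $\theta/\pi$ is rational, some estimator is efficient at every $F\in\mathcal Q$.*

*(iii) Let $\theta/\pi$ be irrational, let $\mathcal O$ be a non-empty weakly open set of distributions, and let $\eta>0$. There is a random non-atomic $F\in\mathcal Q\cap\mathcal O$ such that, for every estimator, both inequalities in (4) hold almost surely.*

*(iv) If $\theta/\pi$ is irrational and $g$ is not constant, then there is no estimator and no finite $C$ with $R(\hat\Psi,F)\le C\sigma^2(F)$ for all $F\in\mathcal Q$.*

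*Proof of (i).* Let $\mathcal N_F=\{t\in L^2(P_F):Kt=0\ F\text{-a.e.}\}$. Its elements have mean zero. By (5), $\ell^*(F)=g-t_F-\Psi(F)$, where $t_F$ is the projection of $g$ on $\mathcal N_F$.

The equation $Kt(x)=0$ says that $t(x+\theta)=-t(x-\theta)$. It is preserved when $t$ is truncated to $[-\gamma,\gamma]$, and this truncation does not increase $|g-t|$. By uniqueness of the projection, $|t_F|\le\gamma$.

Call $t$ *alternating* if $Kt=0$ everywhere. Let $F\in\mathcal Q$. The union $N$ of the orbits which meet $\{Kt_F\ne0\}$ is $F$-null, so $N+\theta=N-\theta$ is $P_F$-null. Setting $t_F=0$ on $N+\theta$ makes it alternating. Then $T_F=g-t_F$ is unbiased for $\Psi$ under every distribution, which is (2).

It follows that $\sigma^2(F_1)\le\operatorname{var}_{F_1}T_F(Y)$ for every $F_1$. Since $T_F$ is bounded, $\bar\sigma(F)=\sigma(F)$. If also $F_1\in\mathcal Q$, then (6) at $F$ and minimality at $F_1$ give

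$$P_F(T_{F_1}-T_F)^2=P_F(T_{F_1}^2-T_F^2)\le(P_F-P_{F_1})(T_{F_1}^2-T_F^2)\le4\gamma^2\|P_F-P_{F_1}\|.$$

Together with $|\Psi(F_1)-\Psi(F)|\le\gamma\|P_{F_1}-P_F\|$, this proves the Hölder bound.

*Proof of (ii).* Choose an even $m>0$ with $2m\theta=0$ on the circle. The map

$$t\mapsto\frac1m\sum_{j=0}^{m-1}(-1)^jt(\cdot+2j\theta)$$

fixes alternating functions and sends continuous functions to continuous alternating ones. It is a contraction in $L^2$ of the sum of the $m$ corresponding rotations of $P_F$. Hence, for $F\in\mathcal Q$, the function $t_F$ is an $L^2(P_F)$ limit of continuous alternating functions.

Let $t$ range over a countable uniformly dense set of such functions and $c$ over the rationals. Apply Lemma 1 to the set of all distributions, with $D=1$, $T=g-t-c$ and $\phi=T^2$. Then $s\le\sigma$ on $\mathcal Q$.

*Proof of (iii).* The idea is as follows. We put $F$ on disjoint rotations of a thin random set. An alternating function can be prescribed freely on such a set, which makes $\sigma(F)$ small. At sample size $n_k$, however, the thin set cannot be distinguished from a smooth density. A perturbation running along a long piece of an orbit then imitates the score $g-\Psi(F)$.

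*Step 1: construction.* Choose a finitely supported $F_0=\sum_r\rho_r\delta_{x_r}\in\mathcal O$ whose atoms lie in different orbits. Put $P_0=P_{F_0}$, $\Psi_0=\Psi(F_0)$ and $V=P_0(g-\Psi_0)^2$. Let $\Gamma$ be the union of the orbits of the $x_r$, and let $Q'$ be a distribution on $\Gamma$ charging every point. Fix a small $\beta>0$. Starting from $\epsilon_1=\beta$ and $n_0=1$, make the following choices for $k=1,2,\dots$.

1. Choose a continuous, strictly positive density $\varphi_k$ on the circle with mass at most $\beta2^{-k}$ outside $\{|u|\le\epsilon_k\}$.

2. The positive odd multiples of $2\theta$ are dense. So we can choose an odd $L_k\ge3$ such that $\tau_k=2L_k\theta$ satisfies $|\tau_k|\le1/k$ and $|\varphi_k(\cdot-\tau_k)-\varphi_k|\le\varphi_k/k$. Define a signed measure on $\Gamma$, of total mass zero, by
$$d_k=\sum_r\rho_r\Big[\{\psi(x_r)-\Psi_0\}\delta_{x_r}+\Delta(x_r)\sum_{m=1}^{L_k-1}(-1)^{m-1}\delta_{x_r+2m\theta}\Big].$$

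3. Choose $n_k>n_{k-1}$ so that $A_kn_k^{-1/2}|d_k|\le2^{-k-1}\beta Q'$ at every point of $\Gamma$. Put $N_k=n_k^3$.

4. Form level $k$ of a rooted tree by giving each node of level $k-1$ exactly $N_k$ children. Attach to each new node $v$ an independent displacement $\zeta_v$ with density $\varphi_k$. Let $S_v$ be the sum of the displacements on the path from the root to $v$.

5. The finitely many points $x_r+2m\theta+S_v$, with $|m|\le k$ and $v$ at level $k$, are almost surely distinct. Choose a constant $0<\epsilon_{k+1}\le\epsilon_k/2$ such that their mutual distances exceed $4\epsilon_{k+1}$ with probability at least $1-2^{-k}$.

Let $\omega_k$ consist of the level-$k$ displacements and an independent $H_k$. Under $K$ the alternating sum in $d_k$ telescopes. Since $g(x\pm\theta)=\psi(x)\pm\Delta(x)$, we obtain

$$d_kK=(g-\Psi_0)P_0+\tfrac12\sum_r\rho_r\Delta(x_r)(\delta_{x_r-\theta}-\delta_{x_r-\theta+\tau_k}). \tag{10}$$

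Let $\lambda$ be the uniform distribution on infinite paths $\xi$ in the tree, and let $\xi|k$ be the node of $\xi$ at level $k$. Call $\xi$ *good* if $|\zeta_{\xi|k}|\le\epsilon_k$ for all large $k$. By the Borel–Cantelli lemma and Fubini's theorem, almost surely $\lambda$-almost every path is good. For good paths put $S(\xi)=\lim_kS_{\xi|k}$. Let $\mu$ be the law of $S$ under $\lambda$, and define

$$Q=(1-\beta)F_0+\beta Q'+\sum_kH_kn_k^{-1/2}d_k,\qquad F=Q*\mu. \tag{11}$$

By choice 3, $Q$ is a probability distribution with $Q\ge(1-\beta)F_0+\beta Q'/2$. It charges every point of $\Gamma$, so $F\in\mathcal Q$.

*Step 2: the information bound.* Let $E$ be the image of the good paths under $S$. The paths with $|\zeta_{\xi|k}|\le\epsilon_k$ for all $k\ge j$ form a compact set on which $S$ is continuous. Hence $E$ is $\sigma$-compact.

Almost surely the separation in choice 5 holds for all large $k$. For good $\xi$ and large $k$ we have $|S(\xi)-S_{\xi|k}|\le2\epsilon_{k+1}$. Therefore the map $(r,m,\xi)\mapsto x_r+2m\theta+S(\xi)$ is one-to-one. In particular $F$ is non-atomic, and the sets $x_r+2m\theta+E$ are disjoint.

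We can thus define a Borel alternating function by

$$t(x+(2j-1)\theta)=(-1)^{j-1}\Delta(x),\qquad x\in\textstyle\bigcup_r(x_r+E),\ j\in\mathbb Z,$$

and $t=0$ elsewhere. For these $x$ we have $(g-t)(x\pm\theta)=\psi(x)$. Now $F$ is $(1-\beta)F_0*\mu$ plus a positive measure of mass $\beta$, so

$$\sigma^2(F)\le P_F(g-t-\Psi_0)^2\le(F_0*\mu)(\psi-\Psi_0)^2+9\gamma^2\beta. \tag{12}$$

*Step 3: the lower bound.* Suppose $V>0$. We verify the conditions of Lemma 2. Write $Y_i=W_i+S(\xi^i)$ for $i\le n_k$, where, given $\omega$, the $W_i\sim P_Q$ and $\xi^i\sim\lambda$ are independent. Let $\mathcal G_k$ be generated by the $\omega_j$ with $j\ne k$, the paths $\xi^i$, and the displacements at the level-$k$ nodes which these paths do not visit.

The nodes $\xi^i|k$ are distinct with probability at least $1-n_k^2/N_k$. On this event put $Z_i=W_i+\zeta_{\xi^i|k}$, so that $Y_i-Z_i$ is $\mathcal G_k$-measurable. Off this event, define $Z_i$ by adding to $W_i$ a fresh independent variable with density $\varphi_k$. This gives (a).

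Given $\mathcal G_k$ and $H_k$, the $Z_i$ are i.i.d. with density $\varphi_k*P_Q$. This density has the form in (b) with $\dot f_k=\varphi_k*(d_kK)$, and it is at least $(1-\beta)p_k$, where $p_k=\varphi_k*P_0$. By (10) and choice 2,

$$\dot f_k=\varphi_k*\{(g-\Psi_0)P_0\}+e_k,\qquad|e_k|\le\gamma p_k/k.$$

The Cauchy–Schwarz inequality gives $\int[\varphi_k*\{(g-\Psi_0)P_0\}]^2/p_k\le V$. So (b) holds with

$$I_k=\frac{(\sqrt V+\gamma/k)^2}{1-\beta}\to\frac V{1-\beta}.$$

Define $\mu_k$ like $\mu$, but with the visited level-$k$ displacements replaced by 0. It is $\mathcal G_k$-measurable, and $\|\mu_k-\mu\|\le2n_k/N_k$. Hence $|\Psi(F)-\Psi(Q*\mu_k)|\le2\gamma n_k^{-2}$. By (11), $\Psi(Q*\mu_k)=a_k+b_kH_kn_k^{-1/2}$, where $a_k$ is $\mathcal G_k$-measurable and

$$b_k=\iint g(y+u)\,\mathrm d(d_kK)(y)\,\mathrm d\mu_k(u).$$

This gives (c). By (10) and the uniform continuity of $g$, we have $|b_k|\le3\gamma^2$ and

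$$b_k\to b=\iint g(y+u)\{g(y)-\Psi_0\}\,\mathrm dP_0(y)\,\mathrm d\mu(u),$$

which gives (d). So every estimator satisfies, almost surely,

$$R(\hat\Psi,F)\ge(1-\beta)b^2/V. \tag{13}$$

*Step 4: localization.* We have $\mathrm E\int|u|\,\mathrm d\mu\le\sum_k(\epsilon_k+\pi\beta2^{-k})<6\beta$. So the event $\int|u|\,\mathrm d\mu\le6\beta$ has positive probability. Condition on it; this preserves all almost sure statements.

As $\beta\to0$, uniformly on this event, $F\to F_0$ weakly, $b\to V$, and the right side of (12) tends to $\operatorname{var}_{F_0}\psi(X)$. Both variances in (4) are weakly continuous in $F$. For small $\beta$ we therefore have $F\in\mathcal O$, and (4) follows from (12) and (13). If $V=0$, the second inequality in (4) is trivial for small $\beta$.

*Proof of (iv).* A continuous function invariant under an irrational rotation is constant, so $\Delta(x)\ne0$ for some $x$. Apply (iii) in a small neighbourhood of $\delta_x$. This gives $F\in\mathcal Q$ with $\sigma^2(F)\le2\eta$ and $R(\hat\Psi,F)\ge\Delta(x)^2-2\eta$, and $\eta$ is arbitrary. $\square$

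This model satisfies every assumption of Theorem 1 except domination. In particular, for each fixed $F_*$ some estimator is efficient at all $F\in\mathcal Q$ with $F\ll F_*$.

The gap is not caused by using only lines as submodels. For $F\in\mathcal Q$, the parameter is the mean of the bounded function $T_F$ throughout the model. So $\ell^*(F)$ is a gradient along every Hellinger differentiable path, and no choice of paths raises the bound.

The NPMLE also satisfies van der Laan's identity here. Let $\theta/\pi$ be irrational and $F$ non-atomic. Almost surely the $Y_i$ lie in different orbits, and an NPMLE is any $F_n$ with mass $1/n$ on each pair $\{Y_i-\theta,Y_i+\theta\}$. In each orbit that it meets, the support of $P_{F_n}$ consists of two or three consecutive points, on which $t_{F_n}$ alternates. So $t_{F_n}$ extends to an alternating function, and (2) holds with $F_1=F_n$. Since $F_n$ has finite support, $\ell^*(F_n)$ is the score of a line through $F_n$, and its mean under the empirical distribution $P_n$ is zero. Hence

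$$\Psi(F_n)-\Psi(F)=(P_n-P_F)\ell^*(F_n),\qquad|\ell^*(F_n)|\le3\gamma,$$

which is identity (11) of van der Laan (1995).

### Example 2 (*Two signs which are rarely seen together*)

Choose increasing integers $n_k\ge(2^{k+2}A_k)^2$ and put $N_k=n_k^3$. Let $X=(S,U,V)$, where $U,V\in\{-1,1\}$. The stratum $S$ lies in a countable set, divided into levels $k=1,2,\dots$ of sizes $N_k$. We estimate $\Psi(F)=\mathrm E_FUV$.

Fix $\delta\in(0,\frac12]$. With probability $\delta$ we observe only the product $UV$. Otherwise, if $S$ is at level $k$, we observe $X$ with probability $1/N_k$, and we observe $(S,U)$ or $(S,V)$ with probability $(1-1/N_k)/2$ each.

Let $\mathcal F$ consist of all distributions. The function equal to $\{UV-\Psi(F)\}/\delta$ on the product-only observations, and to zero on the others, is a gradient. Also $\Psi$ is continuous in $P_F$. Hence Theorem 1 applies, and

$$\bar\sigma^2(F)\le\{1-\Psi(F)^2\}/\delta. \tag{14}$$

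Write $d_H^2(P,P')=\sum(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

**Theorem 3.** *There is a random $F$, charging every point, such that*

$$|\Psi(F_1)-\Psi(F)|\le32\,d_H(P_{F_1},P_F)\qquad\text{for all }F_1. \tag{15}$$

*Thus the information bound at $F$ is at most $256$, whichever differentiable paths are used. Yet every estimator satisfies, almost surely,*

$$R(\hat\Psi,F)\ge\bar\sigma^2(F)=\frac{1-\Psi(F)^2}{\delta}\ge\frac3{4\delta}.$$

*Proof.* Given $H_k$, attach to the strata $s$ of level $k$ independent pairs of fair signs $(u_s,v_s)$ with $\mathrm Eu_sv_s=2^kH_kn_k^{-1/2}\in[-\frac14,\frac14]$. Let $\omega_k$ consist of $H_k$ and these signs.

Under $F$, each stratum of level $k$ has mass $2^{-k}/N_k$. Given $S=s$, the pair $(U,V)$ takes each of the three values other than $(u_s,v_s)$ with probability $1/N_k$. If $\bar z_k$ is the average of $z_s=u_sv_s$ over level $k$, then

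$$\Psi(F)=\sum_k2^{-k}(1-4/N_k)\bar z_k. \tag{16}$$

We first prove (15). Abbreviate $d=d_H(P_{F_1},P_F)$, and let $\mathcal E$ be the set of points $(s,u,v)$ with $uv\ne z_s$. The stratum is observed with probability $1-\delta\ge\frac12$, so its laws under $F_1$ and $F$ are at total variation distance at most $2\sqrt2\,d$. Writing $UV=z_S+(UV-z_S)$, we obtain

$$|\Psi(F_1)-\Psi(F)|\le3d+2\sum_{x\in\mathcal E}|F_1(x)-F(x)|.$$

Consider first the $x\in\mathcal E$ with $F_1(x)\le8F(x)$. For them $|F_1-F|\le4\sqrt F\,|\sqrt{F_1}-\sqrt F|$. Let $N(x)$ be the size of the level of $x$. Then $\sum_{\mathcal E}N(x)F(x)=2$, and the complete observations give $\sum_x(\sqrt{F_1(x)}-\sqrt{F(x)})^2/N(x)\le2d^2$. By the Cauchy–Schwarz inequality, these points contribute at most $8d$ to the sum.

Now let $F_1(x)>8F(x)$, say with $x=(s,-u_s,v_s)$. The set $\{S=s,U=-u_s\}$ has $F$-mass $2F(x)<F_1(x)/4$ and $F_1$-mass at least $F_1(x)$. It is reported with probability at least $1/8$ when it contains $X$, so it contributes at least $F_1(x)/32$ to $d^2$. Different $x$ give different observations. These points therefore contribute at most $\min(1,32d^2)\le6d$ to the sum. This proves (15). Along a path with score $a$ we have $d_H=|\epsilon|\,\|a\|_{P_F}/2+o(\epsilon)$, which gives the bound $16^2=256$.

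Next we verify the conditions of Lemma 2. Let $a_k$ be the sum (16) without its $k$th term, and let $b_k=1$. Then

$$\mathrm E|\Psi(F)-a_k-H_kn_k^{-1/2}|\le N_k^{-1/2}+4/N_k=o(1/n_k), \tag{17}$$

which gives (c).

Generate the sample as follows. Draw $Y_1',\dots,Y_{n_k}'$ from $P_F$ conditioned on the stratum being observed. Using independent uniform variables, draw $Z_i'\in\{-1,0,1\}$ with probabilities $\delta\{1\pm\Psi(F)\}/2$ at $\pm1$. Put $Y_i=Z_i'$ if $Z_i'\ne0$, and $Y_i=Y_i'$ otherwise. Define $Z_i$ from the same uniform variables, with $a_k+H_kn_k^{-1/2}$ in place of $\Psi(F)$. By (17), $Z=Z'$ with probability tending to 1.

Let $C_k$ be the event that, among the $Y_i'$, no level-$k$ stratum occurs twice or is observed completely. It is independent of $\omega$, and its probability is at least $1-2n_k^2/N_k$. On $C_k$, each level-$k$ stratum that occurs shows just one sign. Given the strata and the observation patterns, these signs are independent and fair whatever the value of $H_k$. Let $\mathcal G_k$ be generated by the $\omega_j$ with $j\ne k$, the event $C_k$, and the values of the $Y_i'$ on $C_k$. Then (a) holds.

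Conditions (b) and (d) hold with

$$I_k=\frac\delta{1-(|a_k|+2^{-k-2})^2}\to\frac{\delta}{1-\Psi(F)^2},$$

where we use $|a_k|\le1-2^{-k}$ and $|\Psi(F)|<1$. So every estimator has $R(\hat\Psi,F)\ge\{1-\Psi(F)^2\}/\delta$ almost surely. Applying this to the estimator of Theorem 1 shows that (14) is almost surely an equality.

Finally, $\mathrm E\Psi(F)^2\le\sum_k2^{-k}(1/16+1/N_k)<1/4$. So $|\Psi(F)|\le\frac12$ with positive probability, and conditioning on this event completes the proof. $\square$
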